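# Every linear optimizer is an exact Gaussian sampler: A noise shaping perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*— On a Gaussian target, the standard Langevin algorithms reach the correct mean but a biased covariance. We ask which linear first-order methods can be freed of this bias by changing only the temporal correlation of the injected noise, without knowledge of the target. The answer is all of them. Every fixed-coefficient method that minimizes quadratics admits a stationary noise under which it samples the corresponding Gaussians without bias, at its optimization rate. More generally, a function of the Hessian can be made the covariance of every such method if and only if it is the derivative of an operator monotone function. The unbiased noise can be generated by a finite-dimensional filter unless the method has exactly two integrators and is only conditionally stable, and this exception does occur. We give explicit filters for kinetic Langevin Monte Carlo (KLMC), Nesterov's method and delayed gradients. For the standard KLMC drift no moving average removes the bias, but a filter with one pole does. We also sample a Gaussian with polynomially drifting mean at the optimal tracking rate.**

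***Index Terms*— Linear systems, Markov chain Monte Carlo, covariance control, shaping filters.**

## I. Introduction

Many algorithms for sampling from $\nu\propto\exp(-f)$ on $\mathbb R^d$ consist of an optimization method for $f$ and a source of noise. Langevin Monte Carlo (LMC) and kinetic Langevin Monte Carlo (KLMC) [1] are the main examples. For Gaussian $\nu$ they are linear feedback systems, and the cost of passing from optimization to sampling can be computed.

Yuan, Fan, Wang, Tao and Chen [2] carried out this computation. They observed that discretization biases the covariance but not the mean. Controlling that bias gives the complexity $\widetilde O(\kappa\sqrt d/\epsilon)$ for both algorithms, where $\kappa$ is the condition number. The LMC bound has since been proved for general smooth strongly log-concave targets [3].

The mean dynamics does not involve the noise. This suggests a design question. *Given any convergent mean dynamics, is there a noise, independent of the target, that makes the covariance unbiased too?*

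The answer is known for particular drifts. Averaging two consecutive noise vectors debiases gradient descent and the heavy-ball method [4], [5], [6], and the latter already samples a fixed Gaussian in $\widetilde O(\sqrt\kappa)$ steps [6]. Grønbech-Jensen [5] analyzes two-step methods with noise correlated over one step. In that class, exactness requires the older gradient to have either zero weight or the same weight as the newer one, which excludes KLMC and Nesterov's method. Sharma [7] drives Nesterov's method with correlated noise and obtains a second-order bias and the Gaussian complexity $\widetilde O(\sqrt\kappa\,d^{1/4}\epsilon^{-1/2})$.

Two other lines of work are close. Fox and Parker [8] convert matrix-splitting solvers into samplers with the same rate, using noise whose covariance depends on the target's precision matrix. Colored-noise thermostats [9] fit a frequency-dependent variance numerically. We know of no existence result for a general drift with target-independent noise.

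Our setting is the following.

*Assumption 1:* The target is $\nu=\mathcal N(m_g,\Sigma_g)$, so $\nabla f(x)=H(x-m_g)$ with $H=\Sigma_g^{-1}$. The spectrum of $H$ lies in $[\alpha,\beta]$, where $0<\alpha<\beta$ and $\kappa=\beta/\alpha$.

Let $z$ denote the delay, $zX_k=X_{k-1}$. A *method* is a pair of real polynomials $a,b$ of degree at most $n$, run as

$$a(z)X_k=-b(z)\nabla f(X_k)+W_k. \tag{1}$$

The query points of any time-invariant linear method with scalar coefficients and one new gradient per step, as in [10], obey such a recursion. Gradient descent is $a=1-z$, $b=\eta z$. We call the method *stable at* $\lambda$ if $p_\lambda=a+\lambda b$ has no zero in the closed unit disc.

*Assumption 2:* $a(0)=1$, $b(0)=0$, $a(1)=0$, and the method is stable at every $\lambda\in[\alpha,\beta]$.

This says only that (1) is explicit and, when $W=0$, converges to $m_g$ for every target in Assumption 1.

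**Main Contributions:** Theorem 1 shows that Assumption 2 alone guarantees an unbiased stationary noise, and it determines all covariances that every method can produce. Theorem 2 shows that, outside one exceptional family, the noise can come from a finite-dimensional filter, so the sampler is a finite-dimensional Markov chain. Both theorems cover methods for which the classical fluctuation–dissipation relation prescribes a negative spectral density, as it does for KLMC. Section III-C gives explicit filters. They reduce the bounds of [2] for the KLMC position and of [7] for Nesterov's drift to $O(\kappa\log(\kappa d/\epsilon))$ and $O(\sqrt\kappa\log(\kappa d/\epsilon))$, respectively. All results concern Gaussian targets.

**Notation:** $\mathbb D$ is the open unit disc and $\mathbb H$ the open upper half-plane. On the unit circle we write $z=e^{i\omega}$ and $t=1-\cos\omega\in[0,2]$, and we regard even functions of $\omega$ as functions of $t$. The vectors $\xi_k,\xi'_k$ are independent $\mathcal N(0,\mathbb I)$. The Wasserstein-2 distance is $\mathcal W_2$.

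## II. Sampling via stationary noise

In this section the coordinates of $W$ are independent copies of a centered stationary Gaussian sequence with spectral measure $S$. Any finite symmetric positive measure on the circle is allowed.

### A. Closed-loop dynamics

The law of $W$ is rotation invariant, so we may diagonalize $H$. The stationary solution $X^*$ of (1) then has marginal law $\mathcal N(m_g,s(H))$, where

$$s(\lambda)=\int\frac{S(d\omega)}{|p_\lambda(e^{i\omega})|^2}. \tag{2}$$

Borrowing a term from covariance control [11], we call a function $s$ on $[\alpha,\beta]$ *assignable* if it has the form (2). We call the noise *exact* if $s(\lambda)=1/\lambda$ on $[\alpha,\beta]$. An exact noise works for all $d$, $m_g$ and $H$ at once.

The optimization rate of the method is
$$\rho=\max\{1/|z|:\ p_\lambda(z)=0,\ \lambda\in[\alpha,\beta]\}<1.$$
Let $A_\lambda$ be the $n\times n$ companion matrix of the recursion $p_\lambda(z)x_k=0$. A synchronous coupling shows that the sampler inherits this rate, however long the memory of the noise.

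**Proposition 1 (Convergence rate under exact noise)** *Under Assumptions 1 and 2, let $W$ be exact and $X_{1-n}=\dots=X_0=x_0$. Put $\Delta=d+\alpha\|x_0-m_g\|^2$ and $\epsilon_k=\sqrt{n\Delta}\,\max_{\lambda\in[\alpha,\beta]}\|A_\lambda^k\|$. Then $X_k$ and its covariance $\Sigma_k$ satisfy*
$$\sqrt\alpha\,\mathcal W_2(\operatorname{law}X_k,\nu)\le\epsilon_k,\qquad \alpha\|\Sigma_k-\Sigma_g\|_F\le2\epsilon_k+\epsilon_k^2 .$$
*For $0<\epsilon\le1/2$, we have $\epsilon_k\le\epsilon$ after*
$$N=O\Big(\frac1{1-\rho}\log\frac{\Delta}{(1-\rho)\epsilon}\Big) \tag{3}$$
*iterations, with a constant depending only on $n$.*

*Proof:* The difference $Y=X-X^*$ solves the noiseless recursion. Each of its $n$ initial vectors has second moment at most $\Delta/\alpha$, because $X_j^*\sim\nu$. Hence $\alpha\,\mathbb E\|Y_k\|^2\le\epsilon_k^2$, which gives the first bound. The second follows by expanding $\operatorname{Cov}(X_k^*+Y_k)$ and using $\|\operatorname{Cov}(X_k^*,Y_k)\|_F^2\le\|\Sigma_g\|\,\mathbb E\|Y_k\|^2$.

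By stability, the coefficients of $p_\lambda$ are at most $2^n$ in absolute value. The Schur form of $A_\lambda$ then gives $\|A_\lambda^k\|\le C_nk^{n-1}\rho^{k-n+1}$ for $k\ge n$, and (3) follows. ∎

*Remark 1:* Since $X_k$ is Gaussian, the formula for relative entropy and Pinsker's inequality bound the total variation error by $O(\kappa\epsilon_k)$. Starting $W$ in its stationary law uses no information about the target.

### B. Assignable covariances

Define the closed-loop transfer function $\chi_\lambda=b/p_\lambda$ and put $J(z)=\operatorname{Im}\big(b(z)\overline{a(z)}\big)$. For $\lambda\in[\alpha,\beta]$, the function $\chi_\lambda$ is analytic near $\overline{\mathbb D}$, and

$$\chi_\lambda(0)=0,\qquad\chi_\lambda(1)=\frac1\lambda,\qquad\operatorname{Im}\chi_\lambda=\frac{J}{|p_\lambda|^2}. \tag{4}$$

The proofs below rest on the fact that $J$ does not depend on $\lambda$.

**Theorem 1 (Covariances assignable by every method)** *A function $s$ on $[\alpha,\beta]$ is assignable for every method satisfying Assumption 2 if and only if*
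$$s(\lambda)=c+\int_{[0,\infty)}\frac{M(dx)}{(\lambda+x)^2} \tag{5}$$
*for some $c\ge0$ and some positive measure $M$ with $\int(1+x)^{-2}M(dx)<\infty$. In particular, every such method admits an exact noise.*

*Proof:* Fix a method and let $s$ be as in (5). The assignable functions form a convex cone in $C[\alpha,\beta]$. This cone is closed, because the value of (2) at $\alpha$ bounds the mass of $S$. By the Hahn–Banach theorem, it suffices to prove $\int s\,d\sigma\ge0$ for every signed measure $\sigma$ on $[\alpha,\beta]$ such that
$$U(z)=\int|p_\lambda(z)|^{-2}\,\sigma(d\lambda)$$
is nonnegative on the unit circle.

By (4), $JU=\operatorname{Im}\int\chi_\lambda\,\sigma(d\lambda)$ is harmonic in $\mathbb D$. It is nonnegative on the boundary of $\{z\in\mathbb D:J>0\}$, so $U\ge0$ on that set. By conjugation, $U\ge0$ where $J<0$. The set $\{J\ne0\}$ is dense because $\chi_\alpha$ is nonconstant. Hence $U\ge0$ on all of $\overline{\mathbb D}$.

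For $x\ge0$, the function $\chi_\alpha$ takes the value $1/(\alpha+x)$ at some $\zeta\in(0,1]$. At that point $b(\zeta)\neq0$ and $p_\lambda(\zeta)=(\lambda+x)b(\zeta)$. Thus $U(\zeta)\ge0$ gives $\int(\lambda+x)^{-2}\sigma(d\lambda)\ge0$. Also $\int d\sigma=U(0)\ge0$. Integrating against $M$ proves $\int s\,d\sigma\ge0$. Taking $c=0$ and $M(dx)=dx$ gives $s=1/\lambda$.

For the converse, consider the methods
$$b^{(n)}(z)=\frac1{L_n}\sum_{j=1}^n\Big(1-\frac j{n+1}\Big)\frac{z^j}j,\qquad a^{(n)}=1-b^{(n)},$$
where $L_n\to\infty$ is determined by $b^{(n)}(1)=1$. The sum is a Fejér mean of $-\log(1-z)$. On $\overline{\mathbb D}$ it therefore has real part at least $-\log2$ and imaginary part in $[-\pi/2,\pi/2]$. Also $|b^{(n)}|\le1$ there, so $b^{(n)}(\overline{\mathbb D})$ lies within $O(1/L_n)$ of $[0,1]$. For large $n$, it follows that $p_\lambda=1+(\lambda-1)b^{(n)}$ is uniformly bounded away from zero, and Assumption 2 holds.

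Suppose that $s$ is assignable for all these methods. Push their spectral measures forward by $b^{(n)}$. The masses are bounded, so a subsequence converges weakly to a measure $M_0$ on $[0,1]$ with
$$s(\lambda)=\int(1+(\lambda-1)w)^{-2}M_0(dw).$$
Setting $c=M_0(\{0\})$ and $x=(1-w)/w$ gives (5). ∎

*Remark 2:* By Loewner's theorem [12], the functions (5) are exactly the derivatives of operator monotone functions on $(0,\infty)$. The covariance $H^{-1}$ corresponds to the logarithm. A power $H^{-e}$ is assignable for every method exactly when $0\le e\le2$.

## III. Sampling via finite-dimensional filters

A general stationary noise need not have a finite-dimensional realization. We now look for $W_k=c(z)\xi_k$, with $c$ real, rational and free of poles in $\overline{\mathbb D}$. The last $n$ iterates and the filter state then form a Markov chain.

By the Fejér–Riesz theorem, the available spectral densities $\Phi=|c|^2$ are the real rational functions of $t$ that are finite and nonnegative on $[0,2]$. For any bounded function $\Phi$ of $t$, possibly complex, write
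$$T\Phi(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Phi}{|p_\lambda(e^{i\omega})|^2}\,d\omega,\qquad\lambda\in[\alpha,\beta].$$
An *exact filter* is an available density with $T\Phi=1/\lambda$.

### A. The fluctuation–dissipation spectrum

Set
$$\Phi_0=J(e^{i\omega})\cot(\omega/2),\qquad y(\zeta)=-\frac{(1-\zeta)^2}{2\zeta}.$$
Since $J(e^{i\omega})$ is a sine polynomial, $\Phi_0$ is a polynomial in $t$. The map $y$ sends $\mathbb D$ conformally onto the complement of $[0,2]$ in the Riemann sphere. It sends the upper half-disc onto $\mathbb H$, and $y(e^{i\omega})=t$.

**Lemma 1** *Under Assumption 2,*
$$T\Big[\frac{t\,\Phi_0}{t-y(\zeta)}\Big](\lambda)=\chi_\lambda(\zeta) \tag{6}$$
*for $\zeta\in\mathbb D$, and also for $|\zeta|=1$ if $\Phi_0(y(\zeta))=0$. Moreover, $T\Phi_0=1/\lambda$. If $(1-z)^3$ divides $a$, then $\Phi_0/t$ is a polynomial and $T[\Phi_0/t]=0$.*

*Proof:* For $\zeta\in\mathbb D$,
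$$\frac{t\cot(\omega/2)}{t-y(\zeta)}=\frac{2\zeta\sin\omega}{1-2\zeta\cos\omega+\zeta^2}=2\sum_{j\ge1}\zeta^j\sin j\omega .$$
If $\chi_\lambda=\sum_{j\ge1}c_jz^j$, then $J/|p_\lambda|^2=\sum c_j\sin j\omega$ on the circle, by (4). Orthogonality gives (6). The boundary case follows by dominated convergence as $y$ approaches the zero of $\Phi_0$ vertically. Letting $\zeta\uparrow1$ gives $T\Phi_0=1/\lambda$.

If $(1-z)^3$ divides $a$, then $\Phi_0=O(\omega^2)$, so $t$ divides $\Phi_0$. Finally,
$$T\Big[\frac{\Phi_0}{t-y(\zeta)}\Big]=\frac{\chi_\lambda(\zeta)-1/\lambda}{y(\zeta)}=\frac{2\zeta a(\zeta)}{\lambda p_\lambda(\zeta)(1-\zeta)^2},$$
which tends to $0$ as $\zeta\uparrow1$. ∎

The identity $T\Phi_0=1/\lambda$ is a discrete form of the fluctuation–dissipation relation [13]. It solves the problem when $\Phi_0\ge0$, but stability does not imply this sign condition.

Identity (6) supplies corrections. Since $\chi_\lambda=\chi_\alpha/(1+(\lambda-\alpha)\chi_\alpha)$, two points with the same image under $\chi_\alpha$ have the same image under every $\chi_\lambda$. The difference of the two corresponding densities in (6) therefore lies in the kernel of $T$. We will show that such corrections can repair the sign of $\Phi_0$.

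### B. Existence of exact filters

The proof needs a minimum principle for functions with singular boundary values. We use Lindelöf's principle [14]: if a subharmonic function on an open subset of $\mathbb H$ is bounded above and has upper limit at most $0$ at all but finitely many boundary points, then it is nonpositive. Boundaries are taken in the Riemann sphere.

**Lemma 2** *Let $q\not\equiv0$ be a real polynomial whose zeros are simple and lie in $(0,2)$. Let*
$$\phi(y)=\frac1{q(y)}\Big(\int\frac{\tau(dt)}{t-y}+R(y)\Big), \tag{7}$$
*where $\tau$ is a finite positive measure on $[0,2]$ and $R$ is a real polynomial with $\deg R<\deg q$ (so $R=0$ if $q$ is constant). Let $\psi$ be real and continuous on $\mathbb H\cup\mathbb R$, with $q\psi>0$ at all but finitely many points of $[0,2]$. If $\operatorname{Im}\phi$ vanishes at every zero of $\psi$ in $\mathbb H$, then $\psi\operatorname{Im}\phi\ge0$ on $\mathbb H$.*

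*Proof:* Put $v=\operatorname{Im}\phi$ and $D=\{y\in\mathbb H:\psi>0\}$. It suffices to prove $v\ge0$ on $D$, since we may then negate $q$, $\phi$ and $\psi$.

We first record a local expansion. Let $Q$ be a real polynomial with $Q(t_0)\ne0$, and let $I$ be a small interval around $t_0$. The function $q\phi/Q-\int_I\frac{\tau(dt)}{Q(t)(t-y)}$ is analytic near $t_0$ and real on the real axis. Hence, as $y\to t_0$ in $\mathbb H$,
$$\operatorname{Im}\frac{q(y)\phi(y)}{Q(y)}=\operatorname{Im}y\,\Big(\int_I\frac{\tau(dt)}{Q(t)|t-y|^2}+O(1)\Big). \tag{8}$$

Let $E$ be the finite subset of $[0,2]$ on which $q\psi\le0$. Then
$$\liminf v\ge0\quad\text{at every point of }\partial D\setminus E. \tag{9}$$
At boundary points in $\mathbb H$ this is the hypothesis. At infinity and on $\mathbb R\setminus[0,2]$, the function $\phi$ is analytic and real. At the remaining points $\psi\ge0$, so $q>0$, and (8) applies with $Q=q$.

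We claim that for some $C\ge0$,
$$v\ge-|\operatorname{Re}\phi|-C\quad\text{on }D. \tag{10}$$
By compactness and (9), it is enough to prove this near each $t_0\in E\cap\partial D$. Let $B\subset\mathbb H$ be a small half-disc centered at $t_0$ whose closure contains no other point of $E$. If $q(t_0)>0$, the claim follows from (8). Two cases remain.

*Case $q(t_0)<0$.* The function $\psi$ takes both signs in every half-disc around $t_0$, so it has zeros in $\mathbb H$ tending to $t_0$. At these zeros $v=0$, and (8) with $Q=q$ forces $\tau(\{t_0\})=0$. For small $\varepsilon>0$, the harmonic function
$$v_\varepsilon(y)=v(y)+\operatorname{Im}y\int_{|t-t_0|<\varepsilon}\frac{\tau(dt)}{|q(t)|\,|t-y|^2}$$
is at least $v$ and tends to $0$ at $t_0$. By (9) and compactness, $v\ge-C$ on $D\cap\partial B$. The minimum principle gives $v_\varepsilon\ge-C$ on $D\cap B$. Letting $\varepsilon\to0$ gives $v\ge-C$ there.

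*Case $q(t_0)=0$.* Let $\varsigma$ be the sign of $q'(t_0)$, and apply (8) with $Q(y)=\varsigma q(y)/(y-t_0)$. For large $C$, it shows that $(y-t_0)(\varsigma\phi+C)\in\mathbb H$ on $B$. Therefore
$$-\arg(y-t_0)<\operatorname{Arg}(\varsigma\phi+C)<\pi-\arg(y-t_0). \tag{11}$$
The function $A=\varsigma\operatorname{Arg}(\varsigma\phi+C)$ is thus harmonic on $B$, bounded by $\pi$, and of the same sign as $v$. In particular, it vanishes on $\partial D\cap B$.

At a real point $t\ne t_0$ of $\partial D\cap\overline B$ we have $q(t)>0$, that is, $\varsigma(t-t_0)>0$. There (11) gives $\liminf A\ge0$. Let $h$ be the harmonic measure of the semicircle in $B$. Lindelöf's principle yields $A\ge-\pi h$ on $D\cap B$. Since $h\to0$ at $t_0$, we have $A>-\pi/4$ on $D$ near $t_0$. At such points, $v<0$ implies $|v|\le|\operatorname{Re}\phi|+C$. This proves (10).

Now put $L=C+2$. By (10), $|\phi+iL|\ge1$ on $D$. Hence $\Theta=(\phi-iL)/(\phi+iL)$ is bounded and analytic on $D$, and
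$$|\Theta|^2=1-\frac{4Lv}{|\phi+iL|^2}.$$
By (9) and Lindelöf's principle, $|\Theta|\le1$. Thus $v\ge0$ on $D$. ∎

Let $r\ge1$ be the multiplicity of $z=1$ as a zero of $a$. This is the number of integrators in the method.

**Theorem 2 (Existence of an exact finite-dimensional filter)** *Under Assumption 2, an exact filter exists if at least one of the following holds:*

1. *$r\ne2$;*
2. *$a$ has a zero in $\mathbb D$;*
3. *the method is stable at all sufficiently small $\lambda>0$.*

*If none of them holds and $1$ is the only zero of $a$ on the unit circle, then no exact filter exists.*

*Proof:* **Step 1: the sign of $\Phi_0$ near zero.** The polynomial $\Phi_0$ is nonzero by Lemma 1, so it has a fixed sign for small $t>0$. Also $b(1)=p_\alpha(1)/\alpha>0$.

Suppose that $a$ has no zero in $\mathbb D$. Then $a>0$ on $[0,1)$, and for some $c_0>0$,
$$G(\omega):=-\frac{a(e^{i\omega})}{b(e^{i\omega})}=-c_0(-i\omega)^r+O(\omega^{r+1}).$$
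For real $\omega$ we have $\operatorname{Im}G=J/|b|^2$. If $r=1$, this gives $\Phi_0>0$ near $0$.

If $r=2$ and $\lambda>0$ is small, then $p_\lambda$ has two conjugate zeros near $1$. One of them is $e^{i(\omega_1+i\omega_2)}$, where $G(\omega_1+i\omega_2)=\lambda$, $\omega_1=\sqrt{\lambda/c_0}+O(\lambda)$ and $\omega_2=O(\lambda)$. By the mean value theorem,
$$0=\operatorname{Im}G(\omega_1)+\omega_2\big(2c_0\omega_1+O(\lambda)\big).$$
The two zeros have modulus $e^{-\omega_2}$. So they lie outside $\overline{\mathbb D}$ if $\Phi_0>0$ for small $t>0$, and inside $\mathbb D$ otherwise.

It therefore suffices to prove existence in each of three situations: $a$ has a zero in $\mathbb D$; $\Phi_0>0$ for small $t>0$; or $r\ge3$.

**Step 2: separation.** Put $\theta(t)=t$ if $r\ge3$, and $\theta=1$ otherwise. Let $q$ be a real polynomial whose zeros are simple and are exactly the sign changes of $\Phi_0$ in $(0,2)$. Normalize it so that $q\Phi_0\ge0$ on $[0,2]$.

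Let $\mathcal L$ be the space of real rational functions $g$ without poles in $[0,2]$ for which $T[g\Phi_0/\theta]$ is a constant multiple of $1/\lambda$. By Lemma 1, both $1$ and $\theta$ belong to $\mathcal L$.

If $qg\in\mathcal L$ for some strictly positive $g\in C[0,2]$, then $qg\Phi_0/\theta$ is rational, nonnegative and nonzero. A positive multiple of it is then an exact filter.

Suppose there is no such $g$. The subspace $\{g\in C[0,2]:qg\in\mathcal L\}$ then misses the open cone of strictly positive functions. Hence it is annihilated by a nonzero positive measure $\sigma$. We can therefore define a linear functional consistently by
$$\ell(qg)=\int g\,d\sigma\quad(g\in C[0,2]),\qquad\ell|_{\mathcal L}=0.$$
Extend it algebraically to $C[0,2]$ and complexify. If $g\in C^1[0,2]$ and $\Pi g$ is its Lagrange interpolant at the zeros of $q$, then
$$\ell(g)=\ell(\Pi g)+\int\frac{g-\Pi g}{q}\,d\sigma. \tag{12}$$
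So $\ell$ is continuous on $C^1[0,2]$. For $y\notin[0,2]$ define
$$\phi(y)=\ell\Big(\frac{t\theta(t)}{t-y}\Big).$$
Writing $q(y)=q(t)+(q(y)-q(t))$ shows that $\phi$ has the form (7), with
$$\tau(dt)=t\theta(t)\,\sigma(dt),\qquad R(y)=\ell\Big(t\theta(t)\frac{q(y)-q(t)}{t-y}\Big).$$

**Step 3: monotonicity.** Suppose $\zeta,\zeta'\in\mathbb D$ and $\chi_\alpha(\zeta)=\chi_\alpha(\zeta')$. By (6), the real and imaginary parts of
$$\frac{t\theta}{t-y(\zeta)}-\frac{t\theta}{t-y(\zeta')}$$
belong to $\mathcal L$. Hence $\phi(y(\zeta))=F(\chi_\alpha(\zeta))$ for a function $F$ on the domain $V=\chi_\alpha(\mathbb D)$.

The function $F$ is continuous because $\chi_\alpha$ is an open map. It is analytic away from finitely many critical values, and so it is analytic on $V$. Moreover, $F(\bar w)=\overline{F(w)}$ and $F(0)=0$. By (4), $V$ contains $[0,1/\alpha)$.

Define $\psi(y(\zeta))=\operatorname{Im}\chi_\alpha(\zeta)$ for $\zeta$ in the closed upper half-disc. On $(0,2)$, $\psi$ has the sign of $\Phi_0$. At its zeros in $\mathbb H$, $\phi$ is real. Lemma 2 and conjugation give $\operatorname{Im}w\cdot\operatorname{Im}F(w)\ge0$ on $V$. In particular, $F'\ge0$ on $[0,1/\alpha)$.

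**Step 4: contradiction.** We claim that
$$\lim_{w\uparrow1/\alpha}F(w)\le0. \tag{13}$$
If $a(\zeta)=0$ for some $\zeta\in\mathbb D$, then $\chi_\lambda(\zeta)=1/\lambda$. By (6) and the definition of $\mathcal L$, we get $F(1/\alpha)=0$.

Otherwise, $\chi_\alpha(\zeta)$ tends to $1/\alpha$ from below as $\zeta\uparrow1$, while $y=y(\zeta)\uparrow0$. Since $\ell(\theta)=0$, we have $\phi(y)=\ell(g_y)$ with $g_y=y\theta/(t-y)$. These functions are uniformly bounded, equal $-\theta(0)$ at $t=0$, and tend to zero in $C^1[\varepsilon,2]$ for every $\varepsilon>0$. By (12) and dominated convergence,
$$\phi(y)\longrightarrow-\frac{\theta(0)\,\sigma(\{0\})}{q(0)}.$$
In the two remaining situations of Step 1, either $q(0)>0$ or $\theta(0)=0$. This proves (13).

Since $F(0)=0$ and $F$ is nondecreasing, $F$ vanishes on $[0,1/\alpha)$. Hence $\phi\equiv0$. Expanding at infinity gives $\ell(\theta t^j)=0$ for all $j\ge1$. Together with $\ell(1)=\ell(\theta)=0$, this shows that $\ell$ annihilates every polynomial. But $\ell(q)=\sigma([0,2])>0$. This contradiction proves existence.

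**Step 5: nonexistence.** Assume that conditions 1–3 fail and that $1$ is the only zero of $a$ on the circle. By Step 1, both zeros of $p_\lambda$ near $1$ lie in $\mathbb D$ for all small $\lambda>0$.

Suppose $\Phi$ is an exact filter, and write
$$K_\lambda(z)=\frac{\Phi(y(z))}{z\,p_\lambda(z)p_\lambda(1/z)}=\frac{e(z)}{P_\lambda(z)Q_\lambda(z)},$$
with $P_\lambda=z^np_\lambda(1/z)d_-(z)$ and $Q_\lambda=p_\lambda(z)d_+(z)$. Here $e,d_\pm$ are polynomials independent of $\lambda$. The polynomial $d_-$ is monic with zeros in $\mathbb D$, and $d_+$ has no zero in $\overline{\mathbb D}$.

The polynomials $P_\lambda,Q_\lambda$ are coprime for $\lambda\in[\alpha,\beta]$, hence for all but finitely many $\lambda$. For these $\lambda$, the sum of the residues of $K_\lambda$ at the zeros of the monic polynomial $P_\lambda$ is the coefficient of $z^{\deg P_\lambda-1}$ in $eQ_\lambda^{-1}\bmod P_\lambda$. This sum is a rational function of $\lambda$. It equals $T\Phi=1/\lambda$ on $[\alpha,\beta]$, and so it equals $1/\lambda$ identically.

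Choose $\varrho>1$ so that the annulus $1/\varrho\le|z|\le\varrho$ contains no zero of $d_\pm$ and no zero of $a$ other than $1$. For small $\lambda>0$, the set
$$\{|z|<1/\varrho\}\cup\{1<|z|<\varrho\}$$
contains all zeros of $P_\lambda$ and none of $Q_\lambda$. With $I_x=\frac1{2\pi i}\oint_{|z|=x}K_\lambda\,dz$, we obtain
$$1/\lambda=I_{1/\varrho}+I_\varrho-I_1.$$
The first two terms stay bounded as $\lambda\downarrow0$, and $I_1\ge0$ because $\Phi\ge0$. This is impossible. ∎

*Remark 3:* The exception occurs. Take $a=(1-z)^2(1-\frac34z)$ and $b=1-a$. Then $p_1=1$, so Assumption 2 holds on an interval around $1$. Here $\Phi_0=t(2-t)(3t-1)$ is negative for small $t>0$. This method has an exact stationary noise but no exact finite-dimensional filter.

### C. Examples

Most methods in use have two steps, and their filters can be written down.

**Proposition 2 (Two-step methods)** *Under Assumption 2, let $a=(1-z)(1-\mu z)$ with $|\mu|<1$, and $b=b_1z+b_2z^2$. Put $\delta=(1-\mu)(b_1+b_2)$.*

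1. *If $4b_2\le\delta$, then $\Phi=(2-t)(\delta-2b_2t)$ is an exact filter.*
2. *If $b_1=0$, then $\Phi=(2-t)(\delta-2b_2t)^2/\delta$ is an exact filter.*
3. *If $4b_2>\delta$ and $b_1>b_2$, then no polynomial density, and hence no finite moving average, is exact. An exact filter is*
$$\Phi=2b_2(t_1-t)^2\,\frac{2y_1/t_1-t}{y_1-t}, \tag{14}$$
*where*
$$t_1=\frac\delta{2b_2},\qquad y_1=\frac{(1+P)^2}{2P},\qquad P=\mu+\frac{2(1+\mu)b_2}{b_1-b_2}.$$

*Proof:* We have $\delta>0$, and direct expansion gives $\Phi_0=(2-t)(\delta-2b_2t)$. This proves 1).

Expanding (6) at $y=\infty$ gives
$$-\sum_{j\ge1}y^{-j}\,T[t^j\Phi_0]=\sum_{j\ge1}(-\lambda)^{j-1}(b/a)^j,\qquad \frac ba=-\frac{b_1}{2y}+O(y^{-2}). \tag{15}$$
If $b_1=0$, then $T[t\Phi_0]=0$. So $(1-2b_2t/\delta)\Phi_0$ is exact, which proves 2).

In case 3) we have $0<t_1<2$, $P>1$ and $y_1>2$. Put $\lambda_1=(1-\mu)/b_2$ and $\lambda_2=2(1+\mu)/(b_1-b_2)$. Then $\lambda_2>\lambda_1$. The polynomial $p_{\lambda_1}$ vanishes at the points of the circle with $t=t_1$, and $p_{\lambda_2}=(1+z)(1+Pz)$. At a zero of $p_{\lambda_j}$ in $\overline{\mathbb D}$ we have $\chi_\lambda=1/(\lambda-\lambda_j)$. Thus (6) gives
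$$T\Big[\frac{t\Phi_0}{t-t_1}\Big]=\frac1{\lambda-\lambda_1},\qquad T\Big[\frac{t\Phi_0}{t-2}\Big]=T\Big[\frac{t\Phi_0}{t-y_1}\Big]=\frac1{\lambda-\lambda_2}.$$
Consequently, for every constant $C$, the operator $T$ maps
$$\Phi_0\,\frac{(2-t)(y_1-t)-Ct}{(2-t)(y_1-t)}$$
to $1/\lambda$. Choose $C$ so that the numerator vanishes at $t_1$. Its other zero is then $2y_1/t_1>2$, and we obtain the nonnegative density (14).

Finally, $t\Phi_0/(t-t_1)$, $t\Phi_0/(t-2)$ and $t^j\Phi_0$ for $j\ge0$ form a basis of the polynomials. Their images under $T$ are $1/(\lambda-\lambda_1)$, $1/(\lambda-\lambda_2)$, $1/\lambda$ and, by (15), polynomials of exact degree $j-1$ for $j\ge1$. These are linearly independent. So the only polynomial solution of $T\Phi=1/\lambda$ is $\Phi_0$, which changes sign. ∎

In the complexity bounds below we take $\alpha\|x_0-m_g\|^2=O(d)$.

*1) KLMC:* The Euler scheme analyzed in [2] has the drift
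$$X_{k+1}=X_k+\eta V_k,\qquad V_{k+1}=\mu V_k-u\eta\nabla f(X_k),\qquad\mu=1-\gamma\eta.$$
Eliminating $V$ gives $b_1=0$ and $b_2=u\eta^2$. By case 2), for stable parameters with $0<\gamma\eta<2$ the position is unbiased when the velocity noise is
$$\sqrt{\frac u{2\gamma\eta}}\,\big(\xi_k-\mu\xi_{k-1}-\mu\xi_{k-2}+\xi_{k-3}\big).$$

For the exponential integrator of [1], put $x=\gamma\eta$. Elimination gives
$$\mu=e^{-x},\qquad b_1=\frac u{\gamma^2}(x-1+\mu),\qquad b_2=\frac u{\gamma^2}(1-\mu-\mu x).$$
With $\vartheta=\tanh(x/2)$, the conditions of case 3) read $\vartheta<\operatorname{artanh}\vartheta<\vartheta+\vartheta^2$. They hold for $0<x\le2$, because $1<(1-\vartheta^2)^{-1}<1+2\vartheta$ in that range. So no finite moving average with scalar coefficients, injected into position or velocity, debiases this drift, while (14) does.

Take $\gamma=2$ and $u=1/(2\beta)$ as in [2], and the constant step $\eta=1/2$. In both schemes the eigenvalues $x_\pm$ of $A_\lambda$ are real, lie in $(0,1)$, and satisfy $(1-x_+)(1-x_-)=\lambda b(1)\ge1/(13\kappa)$. By (3), the position reaches accuracy $\epsilon$ in $O(\kappa\log(\kappa d/\epsilon))$ steps.

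*2) Nesterov's method:* Here $b_1=\eta(1+\mu)$ and $b_2=-\eta\mu$, with $0\le\mu<1$. Case 1) gives the exact noise
$$W_k=\sqrt{\eta(1-\mu)/2}\,(\xi_k+\xi_{k-1})+\sqrt{\eta\mu/2}\,(\xi'_k-\xi'_{k-2}).$$
The standard tuning has $\rho=1-\kappa^{-1/2}$. The complexity is then $O(\sqrt\kappa\log(\kappa d/\epsilon))$, also in total variation. This removes the factor $d^{1/4}\epsilon^{-1/2}$ from the Gaussian bound in [7].

*3) Delayed gradients:* For a delay of $m$ steps, $a=1-z$ and $b=\eta z^{m+1}$. Since $\chi_\lambda=O(z^{m+1})$, (4) gives $T[J\sin j\omega]=0$ for $1\le j\le m$. Also
$$J\cdot\Big(\cot\frac\omega2-2\sum_{j=1}^m\sin j\omega\Big)=2\eta\cos^2\big((m+\tfrac12)\omega\big).$$
Hence, whenever it is stable, the recursion
$$X_{k+1}=X_k-\eta\nabla f(X_{k-m})+\sqrt{\eta/2}\,(\xi_k+\xi_{k-2m-1})$$
is exact. The case $m=0$ is the Leimkuhler–Matthews scheme [4].

*4) Moving targets:* Let $\nu_k=\mathcal N(m_k,\Sigma_g)$, where $m_k$ is an unknown polynomial in $k$ of degree less than $r$. At time $k$ the algorithm observes $H(X_k-m_k)$. Tracking every such mean requires $(1-z)^r$ to divide $a$. This is the internal model principle [15], [16].

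For $r\ge3$, Lemma 1 gives $T[\Phi_0/t]=0$. So the fluctuation–dissipation spectrum of *every* tracking method changes sign. Theorem 2 still applies.

**Corollary 1 (Sampling a drifting Gaussian)** *Let $\rho_r=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/r}$. There are a method and a finite-dimensional filter, depending only on $\alpha,\beta,r$, such that*
$$\mathcal W_2(\operatorname{law}X_k,\nu_k)=O(k^{2r-1}\rho_r^k)\quad\text{as }k\to\infty.$$
*No method (1) that tracks all these means has $\rho<\rho_r$.*

The optimal deterministic rate is due to Wu, Petersen and Shames [17]. We include its short derivation.

*Proof:* Put $c=\alpha(1+\rho_1)^2=\beta(1-\rho_1)^2$. For a method with rate $\rho$, the function $b/a$ omits $[-1/\alpha,-1/\beta]$ on $|z|<1/\rho$. On that disc we can therefore write
$$c\,b/a=\rho_1(w+1/w)-1-\rho_1^2 \tag{16}$$
with $w$ analytic, $|w|<1$ and $w(0)=\rho_1$. For a tracking method, $w$ vanishes to order at least $r$ at $1$. The Schwarz lemma gives $\rho_1\le\rho^r$.

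For the construction, take
$$a=(1-z)^r(1-\rho_r^2z)^r,\qquad w=\rho_1\Big(\frac{1-z}{1-\rho_r^2z}\Big)^r,$$
and define $b$ by (16). It is a polynomial of degree at most $2r$, coprime to $a$, with $b(0)=0$. For $\lambda\in[\alpha,\beta]$, every zero of $p_\lambda$ satisfies $|w|=1$, that is, $|z|=1/\rho_r$.

If $r\ne2$, Theorem 2 supplies an exact filter. If $r=2$, then $|w|<1$ and $\operatorname{Im}w<0$ on the open upper unit semicircle. So $J=|a|^2\operatorname{Im}(b/a)>0$ there, and $\Phi_0$ itself is exact.

Since $a(z)m_k=0$, the process $X_k-m_k$ obeys (1) for a fixed centered target. The coupling in Proposition 1 finishes the proof. ∎

## IV. Conclusion

On Gaussian targets, the covariance bias of a convergent linear method can always be removed by shaping its noise, at no cost in rate. A finite-dimensional filter suffices except for certain conditionally stable methods with exactly two integrators. Designs from quadratic optimization, including those for delays and moving optima, therefore carry over to sampling.

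Three questions remain open. The proof of Theorem 2 gives no bound on the order of the filter. The theorem does not decide the case in which conditions 1–3 fail and $a$ has further zeros on the unit circle. Finally, we have not analyzed the bias of these samplers on non-Gaussian targets.
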